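# Dimension-Free Inference in Collective Graphical Models with Bounded Interactions and Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective graphical model describes $M$ independent individuals who are seen only through counts. Each individual follows a graphical model with $k$ variables and at most $L$ states per variable. Inference is NP-hard, and the standard approximations rely on the counts being large. We study counts of single variables under arbitrary log-concave noise, for models with bounded interactions on a tree or on a graph of bounded degree. The interaction bound may be any constant.

We prove that the log-likelihood equals the value of a convex program over one individual, up to an additive error $O(k)$. The implied constant does not depend on $M$, $L$, the data or the noise. The optimizer gives the posterior law of an individual to within $O(\sqrt{k/M})$ in total variation. For a model given on a junction tree, with $M$ in unary, the program is solvable in polynomial time. It yields an approximate posterior sampler and a $(1\pm\varepsilon)$ likelihood estimate in time $e^{O(k)}$ times a polynomial. Finally, achieving additive error $k^{1-\delta}$ on trees is NP-hard for every $\delta>0$.

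## 1 Introduction

Sheldon and Dietterich [1] introduced collective graphical models (CGMs) in order to reason about individuals from aggregate data. A typical problem is to recover the routes of migrating birds from noisy weekly counts on a map. The hope is that inference about a population can be reduced to inference about one individual.

In the worst case this fails, even on trees [2]. The field has therefore relied on approximations that treat counts as continuous. These are natural when the model is fixed and $M\to\infty$. A fine map, however, has many states with small counts, and each of them contributes an error. With a single variable the error in the log-likelihood can already be of order $L$ (Section 2.2).

We show that the dependence on both $L$ and $M$ can be removed when interactions are bounded, the graph is a tree or has bounded degree, and the noise is log-concave. The approximation replaces the evidence about each count table by a weight on the states of each individual. The weight is chosen to bound the likelihood of that evidence for every i.i.d. population. This replacement costs only a constant factor per variable.

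**Related work.** The Gibbs sampler of [1] uses log-concavity to resample counts along one direction at a time. Later methods use Stirling's formula [2, 4], a Gaussian limit [3], or optimal transport [5]. Akagi et al. [6] document the failure of Stirling's formula at small counts and give a descent method for the mode on paths. To our knowledge, none of these methods has an error bound that is uniform in $L$ and $M$.

Our program has a familiar form. It is the Bethe approximation [7] for the factor graph with one factor per individual and one per count table. It is also a relative of the capacity relaxations of [8–11], whose general guarantees lose a factor exponential in the degree, here $M$. Our contribution is the dimension-free error bound.

The closest results concern exact counts. For fixed $k$ and bounded interactions, Barvinok and Samorodnitsky [12] approximate the likelihood within a factor $M^{O(1)}$. For $k=2$, sharp asymptotics appear in [13, 14]. Approximation schemes for permanents [15] and for common bases of two matroids [16, 17] need no interaction bound, but they couple only two systems of constraints. Our results couple any number of them and allow noise.

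## 2 Problem setup and results

### 2.1 Model and evidence

Let $V=\{1,\dots,k\}$, and let $\mu$ be a strictly positive distribution on a finite set $\mathcal X=\prod_v\mathcal X_v$. Draw $x^{(1)},\dots,x^{(M)}$ independently from $\mu$. We call $\mathbf x_v=(x^{(m)}_v)_{m\le M}$ *column* $v$, and write $\mathbf n_v$ for its table of counts. The evidence about $v$ is a function $\ell_v(\mathbf n_v)\ge0$ that is not identically zero. The likelihood is
$$Z=\mathbb E\prod_v\ell_v(\mathbf n_v),$$
and $\pi$ denotes the posterior law of the population. The *evidence polynomial*
$$\rho_v(y)=\sum_{\mathbf x_v}\ell_v(\mathbf n_v)\prod_m y(x_v^{(m)})$$
is the likelihood of the evidence about $v$ when column $v$ is i.i.d. with law $y$. We call the evidence *log-concave* if every $\log\rho_v$ is concave on the positive orthant.

The main example is *log-concave noise*. Here $\ell_v(\mathbf n_v)=\prod_i\ell_{v,i}(n_v(i))$, and each $\ell_{v,i}$ is a log-concave sequence supported on an interval. This covers Poisson, binomial, Gaussian and Laplace noise, as well as exact, censored and missing counts. In this case $-\log\ell_v$ is M-convex. Hence $\rho_v$ is Lorentzian, and in particular log-concave [18, Theorems 3.14 and 2.30].

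The *odds ratios* of a positive matrix $K$ are the numbers $K_{ij}K_{i'j'}/(K_{ij'}K_{i'j})$. We say that $\mu$ has *bounded interactions* if one of the following holds.

* **(A)** $\mu$ is Markov on a graph of maximum degree $\Delta$, and for each $v$ the matrix $\mu(x_v,x_{V\setminus v})$ has odds ratios at most $\kappa$.
* **(B)** $\mu$ is Markov on a tree, of any degree, and each edge marginal has odds ratios at most $\kappa$.

Neither condition restricts the unary potentials. Throughout, $C$ denotes a constant that depends only on $\kappa$ and, in case (A), on $\Delta$. Its value may change from line to line. For fixed $\Delta$ it is bounded by a polynomial in $\kappa$.

### 2.2 Replacing counts by individual evidence

A vector $a_v\ge0$ *dominates* $\ell_v$ if $\rho_v(y)\le\langle a_v,y\rangle^M$ for all $y\ge0$. Define
$$U(a)=\Big(\sum_x\mu(x)\prod_va_v(x_v)\Big)^M,\qquad Z^*=\inf\{U(a):a_v\text{ dominates }\ell_v\text{ for all }v\}.$$
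Products and quotients of vectors are taken entrywise. By homogeneity, the smallest dominating multiple of $e^{\alpha_v}$ has coefficient $\max_r\rho_v(e^{-\alpha_v}r)^{1/M}$, where $r$ ranges over probability vectors. Therefore
$$\log Z^*=\inf_\alpha\Big\{M\log\sum_x\mu(x)e^{\sum_v\alpha_v(x_v)}+\sum_v\max_r\log\rho_v(e^{-\alpha_v}r)\Big\}.\tag{1}$$
The objective is convex in $\alpha$, and each inner problem is concave in $r$. The optimum is described by the message equations
$$a_v=\nabla\rho_v^{1/M}(s_v),\qquad s_v(i)\propto\sum_{x:\,x_v=i}\mu(x)\prod_{u\ne v}a_u(x_u),\tag{2}$$
in which each $s_v$ is a probability vector.

**Proposition 1.** *For log-concave evidence, (2) has a solution. Every solution is dominating and satisfies $U(a)=Z^*$. The distribution $q\propto\mu\prod_va_v$ is the unique maximizer of*
$$\mathcal B(p)=-M\,\mathrm{KL}(p\|\mu)+\sum_v\mathcal E_v(p_v),\qquad \mathcal E_v(\nu)=\inf_{y>0}\big\{\log\rho_v(y)+M\langle\nu,\log(\nu/y)\rangle\big\},$$
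*and $\mathcal B(q)=\log Z^*$.*

*Proof.* The update $s\mapsto a\mapsto s$ sends each $s_v$ to a mixture of the conditionals $\mu(\cdot\mid x_{V\setminus v})$. These mixtures form a compact convex set of positive vectors, so Brouwer's theorem gives a solution.

Since $\rho_v$ is log-concave and homogeneous, $\rho_v^{1/M}$ is concave and homogeneous of degree one. It lies below its tangent plane at $s_v$, so $a_v$ dominates. Euler's identity and (2) give
$$\rho_v(s_v)=\langle a_v,s_v\rangle^M,\qquad q_v=\frac{a_vs_v}{\langle a_v,s_v\rangle}=\frac{s_v\nabla\rho_v(s_v)}{M\rho_v(s_v)}.\tag{3}$$

Let $b$ be any dominating family, and let $q^b\propto\mu\prod_vb_v$. Taking $y=\nu/b_v$, with a limit if there are zeros, gives $\mathcal E_v(\nu)\le M\langle\nu,\log b_v\rangle$. Hence
$$\mathcal B(p)\le\log U(b)-M\,\mathrm{KL}(p\|q^b).\tag{4}$$
The function minimized in $\mathcal E_v(q_v)$ is convex in $\log y$, and by (3) it is stationary at $s_v$. Thus $\mathcal E_v(q_v)=M\langle q_v,\log a_v\rangle$ and $\mathcal B(q)=\log U(a)$. Together with (4), this proves the remaining claims. ∎

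The Stirling relaxation uses $\log\ell_v(Mp_v)$ in place of $\mathcal E_v(p_v)$. To see the difference, let $k=1$, let $\mu$ be uniform on $L=M$ states, and observe that no count exceeds one. The Stirling value is $0$, while $\log Z=-L+O(\log L)$. In contrast, $Z^*=Z$ whenever $k=1$.

### 2.3 Statement of results

**Theorem 1.** *If $\mu$ has bounded interactions and the evidence is log-concave, then*
$$|\log Z-\log Z^*|\le Ck.$$

**Theorem 2.** *Under the same assumptions, every $f:\mathcal X\to[-1,1]$ and $t\ge0$ satisfy*
$$\pi\Big(\Big|\sum_mf(x^{(m)})-M\,\mathbb E_qf\Big|\ge t\Big)\le2\exp\Big(Ck-\frac{3t^2}{8M}\Big).$$
*The posterior law of $x^{(1)}$ is within $C\sqrt{k/M}$ of $q$ in total variation.*

For the last two results we assume log-concave noise. The input consists of rational clique marginals for $\mu$ on a junction tree, together with the rational tables $\ell_{v,i}(0),\dots,\ell_{v,i}(M)$. Let $I$ be its length.

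**Theorem 3.** *Fix $\kappa$ and $\Delta$, and assume bounded interactions and log-concave noise.*

1. *A dominating family $a$ with $U(a)\le eZ^*$ can be found in deterministic time $\mathrm{poly}(I)$. This determines $\log Z$ to within $Ck$.*
2. *In time $e^{Ck}\mathrm{poly}(I,1/\varepsilon)$, one can sample from $\pi$ to within $\varepsilon$ in total variation, and estimate $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

**Theorem 4.** *Fix a rational $\kappa>1$ and $0<\delta<1$. For tree models satisfying (B), with log-concave noise, it is NP-hard to approximate $\log Z$ to within $k^{1-\delta}$.*

## 3 Permanents with bounded odds ratios

The proof of Theorem 1 treats one column at a time. Assigning the values in a column to the individuals produces a permanent, so we begin with an upper and a lower bound for permanents.

For a $t\times t$ matrix $K$, let $\operatorname{pm}(K)=\operatorname{per}(K)/t!$. Write $K_{i\bullet}$, $K_{\bullet j}$ and $K_{\bullet\bullet}$ for its row means, column means and overall mean. Call $K$ *balanced* if all row and column means equal one. We use three facts.

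* Every positive $K$ has a balanced scaling $K^*_{ij}=K_{ij}e^{u_{ij}}$ with $u_{ij}=\alpha_i+\beta_j$ (Sinkhorn [19]). Then $\operatorname{pm}(K)=\operatorname{pm}(K^*)e^{-tu_{\bullet\bullet}}$.
* A nonnegative balanced matrix has $\operatorname{pm}\ge1$ (the van der Waerden inequality [20]).
* A balanced matrix with odds ratios at most $\kappa$ has entries in $[1/\kappa,\kappa]$. To see this, average $\kappa^{-1}K_{ij'}K_{i'j}\le K_{ij}K_{i'j'}\le\kappa K_{ij'}K_{i'j}$ over $i',j'$. The same argument applies to weighted means.

The first lemma is suggested by the asymptotic formulas of [13, 14]. We need a bound that is uniform over all sizes and all matrices, and we prove it directly.

**Lemma 1.** *If a positive $t\times t$ matrix $K$ has odds ratios at most $\kappa$, then $\operatorname{pm}(K)\le e^CK_{\bullet\bullet}^{\,t}$.*

*Proof of Lemma 1.* Let $c_t$ be the supremum of $\operatorname{pm}(K)/K_{\bullet\bullet}^{\,t}$ over such matrices. Jensen's inequality with weights $K^*_{ij}/t^2$ gives $K_{\bullet\bullet}\ge e^{-u_{\bullet\bullet}}$. So the supremum may be taken over balanced $K$, and $c_t\le\kappa^t$. Put $h=1/(t-1)$. It suffices to show that $c_t\le c_{t-1}e^{Ch^2}$ whenever $h\le1/(3\kappa^3)$.

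Let $K$ be balanced. We take inner products and norms with respect to the uniform probability measure, and let matrices act by $(Kg)(i)=t^{-1}\sum_jK_{ij}g(j)$. Put $E_{ij}=K_{ij}-1$. On pairs of mean-zero functions, define
$$A(f,g)=(Eg,E^{\mathsf T}f).$$
This operator is symmetric and has trace zero. The matrix with entries $K_{ij}-1/\kappa$ is nonnegative, has row and column means $1-1/\kappa$, and acts as $E$ on mean-zero functions. Hence $\|A\|\le1-1/\kappa$.

Delete row $b$ and column $c$ to obtain the minor $K^{bc}$. Let
$$\delta=(\delta_1,\delta_2)=(1-t\mathbf 1_b,\;1-t\mathbf 1_c).$$
The uniform measures on the remaining rows and columns have densities $1+h\delta_1$ and $1+h\delta_2$. Define
$$\sigma=(\mathrm{Id}+A)^{-1}\delta,\qquad\varphi=\sigma-\delta=-A\sigma.$$
The components of $A\delta$ are a column and a row of $-E$, so they are bounded by $\kappa$. From $(\mathrm{Id}+A)\varphi=-A\delta$ we get $\|\varphi\|_2\le\sqrt2\kappa^2$. Then $\varphi=-A\delta-A\varphi$ gives $\|\varphi\|_\infty\le3\kappa^3$.

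Scale the rows of $K^{bc}$ by $e^{h\varphi_1}$ and its columns by $e^{h\varphi_2}$. This multiplies the permanent by $e^{-h\varphi_1(b)-h\varphi_2(c)}=e^{h\langle\delta,\varphi\rangle}$. The scaled minor has mean $\langle w_1,Kw_2\rangle$, where $w_l=(1+h\delta_l)e^{h\varphi_l}$. Using $\log z\le z-1$, we obtain
$$\log\operatorname{pm}(K^{bc})\le\log c_{t-1}+\frac{\langle w_1,Kw_2\rangle-1}{h}-h\langle\delta,\varphi\rangle.\tag{5}$$
Since $\|\delta_l\|_1\le2$, we have the expansion
$$w_l=1+h\sigma_l+h^2\big(\delta_l\varphi_l+\tfrac12\varphi_l^2\big)+O(Ch^3)\quad\text{in }L^1.$$
The matrix $E$ has bounded entries and annihilates constants on both sides. Therefore
$$\langle w_1,Kw_2\rangle=\langle w_1,1\rangle\langle w_2,1\rangle+\langle w_1,Ew_2\rangle=1+h^2\big(\langle\delta,\varphi\rangle+Q_{bc}\big)+O(Ch^3),$$
where
$$Q_{bc}=\tfrac12\|\varphi\|_2^2+\tfrac12\langle\sigma,A\sigma\rangle=\tfrac12\langle\delta,A(\mathrm{Id}+A)^{-1}\delta\rangle=\tfrac12\big(\varphi_1(b)+\varphi_2(c)\big).$$
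So $|Q_{bc}|\le3\kappa^3$, and (5) becomes $\operatorname{pm}(K^{bc})\le c_{t-1}\exp(hQ_{bc}+Ch^2)$.

Now draw $(b,c)$ with probability $K_{bc}/t^2$. Expanding the permanent along each row gives $\operatorname{pm}(K)=\mathbb E\operatorname{pm}(K^{bc})$. For mean-zero $f,g$ we have $\langle\delta,(f,g)\rangle=-f(b)-g(c)$, whose second moment is $\|f\|^2+\|g\|^2+2\langle f,Eg\rangle$. Thus $\mathbb E\,\delta\otimes\delta=\mathrm{Id}+A$, and
$$\mathbb EQ_{bc}=\tfrac12\operatorname{tr}A=0.$$
Hoeffding's lemma now gives $\operatorname{pm}(K)\le c_{t-1}e^{Ch^2}$. ∎

The second lemma combines the van der Waerden inequality with strong convexity of the scaling problem. A similar use of strong convexity appears in the statistics of entropic optimal transport [21].

**Lemma 2.** *If a $t\times t$ matrix $K$ has entries in $[1/\kappa,\kappa]$, then*
$$\log\operatorname{pm}(K)\ge t(K_{\bullet\bullet}-1)-\frac{\kappa^4}{2}\Big(\sum_i(K_{i\bullet}-1)^2+\sum_j(K_{\bullet j}-1)^2\Big).$$

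*Proof of Lemma 2.* Let $K^*=Ke^u$ be the balanced scaling, so that $\log\operatorname{pm}(K)\ge-tu_{\bullet\bullet}$. The entries of both $K$ and $K^*$ are at least $\kappa^{-4}$. Taylor's theorem gives $K^*\ge K+Ku+u^2/(2\kappa^4)$ entrywise. Averaging over all entries,
$$-u_{\bullet\bullet}\ge K_{\bullet\bullet}-1+\langle K-1,u\rangle+\frac{\|u\|^2}{2\kappa^4}\ge K_{\bullet\bullet}-1-\frac{\kappa^4}2\|P\|^2.$$
Here $P$ is the orthogonal projection of $K-1$ onto matrices of the form $\alpha_i+\beta_j$. Explicitly, $P_{ij}=(K_{i\bullet}-1)+(K_{\bullet j}-K_{\bullet\bullet})$. The two terms are orthogonal, and the second has norm at most that of $K_{\bullet j}-1$. ∎

## 4 Likelihood (Theorem 1)

The proof has three parts. The first bounds $Z$ from above using any dominating family. The second expresses $Z/Z^*$ through a solution of (2) and bounds it from below on trees. The third gives the lower bound on graphs of bounded degree.

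### 4.1 Upper bound

Domination concerns columns whose entries are i.i.d. Given the other columns, the entries are still independent, but their laws differ. The next lemma shows that this costs only a constant factor.

**Lemma 3.** *Let $a_v$ dominate $\ell_v$. Let $y_1,\dots,y_M$ be positive vectors such that the matrix $y_m(i)$ has odds ratios at most $e^4\kappa$. Then*
$$\sum_{\mathbf x_v}\ell_v(\mathbf n_v)\prod_my_m(x_v^{(m)})\le e^C\prod_m\langle a_v,y_m\rangle.$$

*Proof of Lemma 3.* Rescale so that $\langle a_v,y_m\rangle=1$ for all $m$, and let $\bar y$ be the average of the $y_m$. Permuting a column does not change $\mathbf n_v$. So the left side equals
$$\sum_{\mathbf x_v}\ell_v(\mathbf n_v)\Big(\prod_l\bar y(x_v^{(l)})\Big)\operatorname{pm}\Big(\frac{y_m(x_v^{(l)})}{\bar y(x_v^{(l)})}\Big)_{m,l}.$$
The matrix here has mean one. By Lemma 1 the sum is at most $e^C\rho_v(\bar y)\le e^C\langle a_v,\bar y\rangle^M=e^C$. ∎

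We state the upper bound with a tilt $f$, which will be needed for Theorem 2.

**Proposition 2.** *If $\mu$ has bounded interactions, then every dominating family $a$ and every $f:\mathcal X\to[-1,1]$ satisfy*
$$\mathbb E\Big[e^{\sum_mf(x^{(m)})}\prod_v\ell_v(\mathbf n_v)\Big]\le e^{Ck}\Big(\sum_x\mu(x)e^{f(x)}\prod_va_v(x_v)\Big)^M.$$

*Proof.* In case (B), root the tree and number the variables so that parents precede children. Define
$$g_v(x_{\le v})=\sum_{x_{>v}}\mu(x)e^{f(x)}\prod_{u>v}a_u(x_u),\qquad\text{so that}\quad g_{v-1}(x_{<v})=\langle a_v,g_v(x_{<v},\cdot)\rangle.\tag{6}$$
View $g_v$ as a matrix indexed by $x_{<v}$ and $x_v$. When $f=0$, its odds ratios are at most $\kappa$. In case (A) this holds because each row is a nonnegative combination of the vectors $\mu(\cdot,x_{V\setminus v})$. In case (B) it holds because $g_v$ is the product of $\mu(x_v\mid x_{\mathrm{parent}(v)})$, a function of $x_{<v}$, and a function of $x_v$. A general $f$ changes each odds ratio by a factor of at most $e^4$.

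Let
$$Z_v=\sum_{\mathbf x_1,\dots,\mathbf x_v}\ \prod_{u\le v}\ell_u(\mathbf n_u)\prod_mg_v(x^{(m)}_{\le v}).$$
Applying Lemma 3 to the sum over $\mathbf x_v$ gives $Z_v\le e^CZ_{v-1}$. The proposition is the resulting inequality $Z_k\le e^{Ck}Z_0$. ∎

### 4.2 Lower bound on trees

Fix a solution $(a,s)$ of (2). If $a_v(i)=0$, then $\ell_v$ vanishes on every column containing $i$, and we discard that state. On the remaining states, $q$ has the same graph and the same interaction bound as $\mu$. Define
$$R_v(\mathbf x_v)=\frac{\ell_v(\mathbf n_v)\prod_ms_v(x_v^{(m)})}{\rho_v(s_v)},\qquad\lambda_v(\mathbf x_v)=\frac{\ell_v(\mathbf n_v)}{\prod_ma_v(x_v^{(m)})}.$$
By (3), $R_v$ is an exchangeable distribution whose entries have marginal $q_v$, and $\lambda_v$ is its density with respect to $q_v^{\otimes M}$. By the definition of $q$,
$$Z/Z^*=\mathbb E_{q^{\otimes M}}\prod_v\lambda_v.\tag{7}$$

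For every $y\ge0$, domination gives
$$\mathbb E_{R_v}\prod_my(x_v^{(m)})=\frac{\rho_v(ys_v)}{\rho_v(s_v)}\le\langle q_v,y\rangle^M.\tag{8}$$
Take $y=1+\tau g$ with $\langle q_v,g\rangle=0$, and compare the terms of order $\tau^2$. This shows that $g(x_v^{(m)})$ and $g(x_v^{(l)})$ have nonpositive covariance when $m\ne l$. Hence, for every $g$,
$$\operatorname{Var}_{R_v}\Big(\frac1M\sum_mg(x_v^{(m)})\Big)\le\frac{\|g\|_\infty^2}{M}.\tag{9}$$
Equations (7)–(9) hold in both cases (A) and (B).

**Proposition 3.** *In case (B), with log-concave evidence, $Z\ge e^{-Ck}Z^*$.*

*Proof.* Write $q=\prod_vq_v\prod_{uv}K_{uv}$, where $uv$ ranges over the edges and $K_{uv}=q_{uv}/(q_uq_v)$. Each $K_{uv}$ is balanced for the weights $q_u,q_v$, so its entries lie in $[1/\kappa,\kappa]$. By (7), $Z/Z^*$ is the expectation of $\prod_{uv}\prod_mK_{uv}(x_u^{(m)},x_v^{(m)})$ when the columns are independent with laws $R_v$.

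Average over the permutations of a leaf column, remove that leaf, and repeat. This yields
$$Z/Z^*=\mathbb E\prod_{uv}\operatorname{pm}\big(K_{uv}(x_u^{(m)},x_v^{(l)})\big)_{m,l}.$$
In each of these matrices the overall mean has expectation one. By independence and (9), every row mean and column mean has mean squared distance at most $\kappa^2/M$ from one. Lemma 2 gives $\mathbb E\log\operatorname{pm}\ge-\kappa^6$ for each edge, and Jensen's inequality finishes the proof. ∎

### 4.3 Lower bound on graphs of bounded degree

On a graph with cycles, (7) no longer factors over the edges. Instead we start from an i.i.d. population and impose the evidence in a single sweep, as in annealed importance sampling [22]. We order the sweep by a proper coloring, so that fluctuations can be amplified only a bounded number of times.

**Lemma 4.** *Suppose that $|S|\le2M$ and that $\mathbb Ee^{\tau S}\le Be^{M\tau^2/2}$ for all $|\tau|\le1$. Then $\Pr(|S|\ge t)\le2Be^{-3t^2/(8M)}$ for $t\ge0$, and $\mathbb ES^2\le\frac{8M}3(1+\log2B)$.*

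*Proof of Lemma 4.* For $t\le2M$, apply Markov's inequality with $\tau=\pm t/(2M)$. For larger $t$ the probability is zero. Integrating the tail bound, capped at one, gives the second claim. ∎

**Proposition 4.** *In case (A), with log-concave evidence, $Z\ge e^{-Ck}Z^*$.*

*Proof.* Color the graph properly with $\Delta+1$ colors, and number the variables one color class after another. Let
$$K_v(i,x)=q(x_v=i\mid x_{V\setminus v})/q_v(i).$$
This function lies in $[1/\kappa,\kappa]$ and depends on $x$ only through the neighbors of $v$. It has mean one over $i\sim q_v$, and also over $x\sim q$.

*The sweep.* Draw a population $\xi_0\sim q^{\otimes M}$. For $v=1,\dots,k$, obtain $\xi_v$ from $\xi_{v-1}=(x^{(m)})_m$ by replacing column $v$ with $(i_1,\dots,i_M)$, chosen with probability
$$\frac1{h_v}R_v(i_1,\dots,i_M)\prod_mK_v(i_m,x^{(m)}).$$
The normalizer $h_v$ is the conditional expectation of $\lambda_v$ under $q^{\otimes M}$ given the other columns, evaluated at $\xi_{v-1}$.

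We claim that every function $G$ satisfies
$$\mathbb E\big[h_1\cdots h_v\,G(\xi_v)\big]=\mathbb E_{q^{\otimes M}}\big[\lambda_1\cdots\lambda_v\,G\big].$$
Indeed, $\mathbb E[h_vG(\xi_v)\mid\xi_{v-1}]$ is the conditional expectation of $\lambda_vG$ under $q^{\otimes M}$ given the other columns. The functions $\lambda_1,\dots,\lambda_{v-1}$ depend only on those columns, so the claim follows by induction. Taking $G=1$ and using (7) and Jensen's inequality,
$$\log(Z/Z^*)\ge\sum_v\mathbb E\log h_v.\tag{10}$$

*The cost of one update.* For a population $\xi$ and a function $f$ on $\mathcal X$, let
$$\operatorname{dev}_\xi(f)=M^{-1/2}\sum_m\big(f(x^{(m)})-\mathbb E_qf\big).$$
Define
$$D_v(f)=\big(\mathbb E\operatorname{dev}_{\xi_v}(f)^2\big)^{1/2},\qquad H_v=\sum_iq_v(i)\operatorname{dev}_{\xi_{v-1}}\big(K_v(i,\cdot)\big)^2.$$
Condition on $\xi_{v-1}$. By exchangeability, $h_v=\mathbb E_{R_v}\operatorname{pm}\big(K_v(i_l,x^{(m)})\big)_{m,l}$. We apply Lemma 2 to this matrix. Its overall mean has expectation one. The sum over rows has expectation at most $\kappa^2$ by (9), and the sum over columns has expectation exactly $H_v$. Jensen's inequality gives
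$$\log h_v\ge-C(1+H_v).\tag{11}$$
It remains to show that $\mathbb EH_v\le C$.

*The effect of one update.* Let $|f|\le1$ and $T_vf=\mathbb E_q[f\mid x_{V\setminus v}]$. Let $S$ be the sum of $f-T_vf$ over the individuals of $\xi_v$. Then
$$\operatorname{dev}_{\xi_v}(f)=\operatorname{dev}_{\xi_{v-1}}(T_vf)+S/\sqrt M.$$
By (8), $q_v$ dominates $R_v$ when the latter is regarded as evidence. For $|\tau|\le1$, apply Lemma 3 to this evidence with
$$y_m(i)=K_v(i,x^{(m)})\exp\Big(\tau\big(f(i,x^{(m)}_{V\setminus v})-T_vf(x^{(m)})\big)\Big).$$
Hoeffding's lemma gives $\langle q_v,y_m\rangle\le e^{\tau^2/2}$. Thus $\mathbb E[e^{\tau S}\mid\xi_{v-1}]\le e^Ch_v^{-1}e^{M\tau^2/2}$. By Lemma 4 and (11), $\mathbb E[S^2\mid\xi_{v-1}]\le CM(1+H_v)$. The triangle inequality now yields
$$D_v(f)\le D_{v-1}(T_vf)+C(1+\mathbb EH_v)^{1/2}.\tag{12}$$
If $f$ does not depend on $x_v$, then simply $D_v(f)=D_{v-1}(f)$.

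*The effect of one color class.* Let $d(r,j)$ be the supremum of $D_v(f)$ at the moment when the first $r$ classes have been updated. The supremum is over all $f$ with $|f|\le1$ that depend on at most $j$ variables. Independence gives $d(0,j)\le1$.

If $v$ has color $r$, then none of its neighbors has that color. Hence
$$\mathbb EH_v\le\kappa^2d(r-1,\Delta)^2.$$
Now trace $f$ backward through the updates of class $r$. Each use of (12) removes one variable of color $r$ from the function and adds at most $\Delta$ variables of other colors. So (12) is used at most $j$ times, and
$$d(r,j)\le d\big(r-1,(\Delta+1)j\big)+Cj\big(1+d(r-1,\Delta)\big).$$
The recursion has depth at most $\Delta+1$, so $d(r,\Delta)\le C$ for every $r$. Thus $\mathbb EH_v\le C$, and (10) and (11) complete the proof. ∎

*Proof of Theorem 1.* Proposition 2 with $f=0$ gives $Z\le e^{Ck}Z^*$. Propositions 3 and 4 give $Z\ge e^{-Ck}Z^*$. ∎

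The linear dependence on $k$ is attained. Take $k/2$ independent pairs of variables with values $\pm1$ and law $(1+\theta x_ux_v)/4$, where $0<\theta<1$. Let $M=2$, and observe that every count equals one. Uniform $s_v$ solves (2), and a direct calculation gives $Z/Z^*=(1+\theta^2)^{k/2}$.

## 5 Posterior (Theorem 2)

*Proof of Theorem 2.* Let $S=\sum_mf(x^{(m)})-M\,\mathbb E_qf$ and $|\tau|\le1$. Apply Proposition 2 to $\tau f$ and a solution of (2), and divide by $Z$. Theorem 1 and Hoeffding's lemma give
$$\mathbb E_\pi e^{\tau S}\le e^{Ck}\,\frac{Z^*}{Z}\,\big(\mathbb E_qe^{\tau(f-\mathbb E_qf)}\big)^M\le e^{Ck}e^{M\tau^2/2}.$$
Lemma 4 yields the tail bound, and also $\mathbb E_\pi S^2\le CMk$. By exchangeability,
$$|\mathbb E_\pi f(x^{(1)})-\mathbb E_qf|=|\mathbb E_\pi S|/M\le C\sqrt{k/M}.$$
Taking the supremum over $f$ proves the total variation bound. ∎

## 6 Algorithms (Theorem 3)

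Inference proceeds in two stages. The first solves (1). The second turns the proof of Proposition 2 into the rejection sampler of Table 1, in the spirit of Huber's sampler for permanents [23]. In the table, $g_v$ is given by (6) with $f=0$, and $B$ is a fixed rational upper bound for the constant $e^C$ of Lemma 1.

> **TRIAL**$(a)$
>
> For $v=1,\dots,k$:
>
> 1. For each $m$, set $y_m=g_v(x^{(m)}_{<v},\cdot)/g_{v-1}(x^{(m)}_{<v})$. Let $\bar y$ be the average of these vectors.
> 2. Draw $(i_1,\dots,i_M)$, with counts $\mathbf n_v$, with probability $\ell_v(\mathbf n_v)\prod_l\bar y(i_l)$. Reject with the remaining probability.
> 3. Draw a permutation $\sigma$ with probability $\frac1{B\,M!}\prod_m y_m(i_{\sigma(m)})/\bar y(i_{\sigma(m)})$. Reject with the remaining probability.
> 4. Set $x_v^{(m)}=i_{\sigma(m)}$ for every $m$.
>
> If no step rejected, return the population.

**Table 1:** One trial of the sampler

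*Proof of Theorem 3.* For part 1, the first term of (1) is computed by junction tree inference. The value $\rho_v(y)$ is $M!$ times the coefficient of $z^M$ in
$$\prod_i\sum_{n=0}^M\ell_{v,i}(n)\frac{(y(i)z)^n}{n!},$$
so it is computed by dynamic programming.

In the inner maximization, restrict $r$ to have entries at least $\eta/L$. By monotonicity and homogeneity, this loses at most $-M\log(1-\eta)$. On the restricted set the objective is concave and Lipschitz. The ellipsoid method [24] therefore evaluates the objective of (1) in time polynomial in $I$, the size of $\alpha$ and the number of bits of precision.

That objective is convex, and it is $2Mk$-Lipschitz in the supremum norm. At a solution of (2), every entry of $s_v$ is at least $\min_x\mu(x)$. Hence each nonzero entry of $a_v$ lies between $2^{-\mathrm{poly}(I)}$ and $2^{\mathrm{poly}(I)}$. Raising the zero entries to a small enough value $2^{-\mathrm{poly}(I)}$ preserves domination and increases $\log U$ by at most $1/4$. So we may restrict $\alpha$ to a box of polynomial side length and apply the ellipsoid method again. Rescaling each $e^{\alpha_v}$ as in Section 2.2 and rounding upward gives the required rational family $a$.

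For part 2, note that $\langle a_v,y_m\rangle=1$ by (6). The probabilities in step 2 sum to $\rho_v(\bar y)\le1$, and those in step 3 sum to at most one by Lemma 1. Each column $\mathbf x_v$ arises from exactly $M!$ pairs consisting of a sequence and a permutation. It is therefore produced with probability
$$B^{-1}\ell_v(\mathbf n_v)\prod_my_m(x_v^{(m)}).$$
The product over $v$ telescopes, so a given population is returned with probability
$$\frac{\prod_v\ell_v(\mathbf n_v)\prod_m\mu(x^{(m)})}{B^kU(a)}.$$
Thus an accepted population has law $\pi$. The acceptance probability is $Z/(B^kU(a))$, which is at least $e^{-Ck}$ by Theorem 1.

Step 2 is implemented by the dynamic program above, followed by a uniform shuffle. For step 3 we use the algorithm of Jerrum, Sinclair and Vigoda [15]. Given a nonnegative matrix, it estimates the permanent to relative error $\eta$ with failure probability $\eta$. It also samples a weighted permutation to within $\eta$ in total variation. Both take time polynomial in the matrix description and $1/\eta$.

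A trial can therefore be simulated to within $O(k\eta)$ in total variation. Choose $\eta$ so that this error is a small multiple of $\varepsilon e^{-Ck}$, and run $O(e^{Ck}\varepsilon^{-2})$ trials. The first accepted population is the required sample. By Chebyshev's inequality, $B^kU(a)$ times the fraction of accepted trials is the required estimate. ∎

## 7 Hardness (Theorem 4)

*Proof of Theorem 4.* We reduce from deciding whether a graph $G$ with $N$ vertices and edge set $F$ has an independent set of size $M\ge2$.

The model is a star whose center $x_0$ is uniform on the vertices of $G$. For each edge $e\in F$, attach $r$ binary leaves. Such a leaf equals one with probability $\kappa/(1+\kappa)$ if $x_0\in e$, and with probability $1/2$ otherwise. This model satisfies (B).

At each leaf, we observe that exactly one individual has the value one. If $j$ individuals have $x_0\in e$, this event has probability
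$$g(j)=2^{-(M-j)}(1+\kappa)^{-j}\big(M+(\kappa-1)j\big).$$
Put
$$\gamma=\frac{g(0)g(2)}{g(1)^2}=1-\Big(\frac{\kappa-1}{M+\kappa-1}\Big)^2.$$
At the center, use the log-concave sequences
$$\ell_{0,i}(0)=1,\qquad\ell_{0,i}(1)=\big(g(0)/g(1)\big)^{r\deg(i)},\qquad\ell_{0,i}(n)=0\quad(n\ge2).$$
These force the individuals to occupy a set $S$ of $M$ distinct vertices. Writing $e(S)$ for the number of edges inside $S$, we find
$$Z=\frac{M!}{N^M}\,g(0)^{r|F|}\sum_{|S|=M}\gamma^{\,r\,e(S)}.$$

The prefactor is known. The sum is at least $1$ if an independent set of size $M$ exists, and at most $2^N\gamma^r$ otherwise. The gap in $\log Z$ between these cases is at least
$$r\Big(\frac{\kappa-1}{N+\kappa-1}\Big)^2-N.$$
The model has $k=r|F|+1\le rN^2$ variables. Take $r=N^{\lceil5/\delta\rceil}$, so that the instance has polynomial size and $2k^{1-\delta}\le2r/N^3$. For large $N$ this is smaller than the gap. An estimate of $\log Z$ with error $k^{1-\delta}$ therefore decides the problem. ∎

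## 8 Discussion

For log-concave evidence on single-variable counts, and bounded interactions of type (A) or (B), a population can be replaced by one individual at a constant cost per variable. By Theorem 4, no polynomial-time method improves the exponent of $k$ on trees unless P = NP.

Several restrictions remain. The constants are not optimized, and they grow with $\kappa$, so structural zeros in $\mu$ are excluded. We do not treat evidence on overlapping tables. Finally, although the likelihood error is independent of $M$, the running times proved here are polynomial in $M$ and not in $\log M$.

## References

[1] D. Sheldon and T. G. Dietterich. Collective graphical models. *NIPS*, 2011.

[2] D. Sheldon, T. Sun, A. Kumar and T. G. Dietterich. Approximate inference in collective graphical models. *ICML*, 2013.

[3] L.-P. Liu, D. Sheldon and T. G. Dietterich. Gaussian approximation of collective graphical models. *ICML*, 2014.

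[4] T. Sun, D. Sheldon and A. Kumar. Message passing for collective graphical models. *ICML*, 2015.

[5] R. Singh, I. Haasler, Q. Zhang, J. Karlsson and Y. Chen. Inference with aggregate data: an optimal transport approach. arXiv:2003.13933.

[6] Y. Akagi, N. Marumo, H. Kim, T. Kurashima and H. Toda. Non-approximate inference for collective graphical models on path graphs via discrete difference of convex algorithm. arXiv:2102.09191.

[7] J. Yedidia, W. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 2005.

[8] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.

[9] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. *STOC*, 2017.

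[10] D. Straszak and N. Vishnoi. Belief propagation, Bethe approximation and polynomials. *IEEE Trans. Inform. Theory*, 2019.

[11] N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. *FOCS*, 2018.

[12] A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. *Combin. Probab. Comput.*, 2011.

[13] P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.

[14] D. Duan, H. Lyu and W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

[15] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.

[16] OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

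[17] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

[18] P. Brändén and J. Huh. Lorentzian polynomials. *Ann. of Math.*, 2020.

[19] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 1964.

[20] G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 1981. Proved independently by D. I. Falikman, *Mat. Zametki*, 1981.

[21] P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.

[22] R. Neal. Annealed importance sampling. *Stat. Comput.*, 2001.

[23] M. Huber. Exact sampling from perfect matchings of dense regular bipartite graphs. *Algorithmica*, 2006.

[24] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
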